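# An Exact Comparison of Preconditioners for the Conjugate Gradient Method with Iteration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one preconditioner gives a smaller conjugate gradient (CG) error than another, after a prescribed number of iterations, for every right-hand side. For any two symmetric positive-definite preconditioners, we compute the supremum of the ratio of their errors in energy norm. Before termination, it is finite only if one preconditioned matrix is a function of the other, and it is then an explicit product of eigenvalue ratios. It follows that a preconditioner that is never worse at one iteration is never worse at any later one, and that the CG error is monotone in each ratio of consecutive eigenvalues. We apply the formula to low-rank preconditioners. Under a small budget, those that never lose to CG must be built from extreme eigenvectors. We find all cluster positions that never lose, the exact worst-case loss when the largest eigenvalues are clustered elsewhere, and the sharp number of iterations by which a limited memory preconditioner can trail deflated CG.

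## 1. Introduction

Let $Ax=b$ be a symmetric positive-definite (SPD) system, to be solved by the preconditioned conjugate gradient (PCG) method [13] within a budget of $\ell$ iterations. Given two preconditioners, we would like to know whether the first will return a smaller error than the second.

Preconditioners are usually ranked by condition numbers. Greenbaum [11] refined this criterion by computing the exact worst-case error at iteration $\ell$ and using it to compare splittings. Both criteria compare upper bounds, each attained or approached on its own right-hand side. Neither orders the errors on the same system, and the preconditioner with the smaller condition number can be the slower one [4, 9].

Comparisons that hold for every right-hand side are known for particular pairs of methods. Nabben and Vuik [15] showed that deflation is never worse than the balancing preconditioner. Frommer and Glässner [7] compared the residuals of shifted systems. Diouane, Gürol, Mouhtal and Orban [5] studied spectral preconditioners, which move $k$ eigenvalues of $A$ to a cluster $\theta$. They proved that moving the $k$ largest ones never increases the error if $\theta\in[\lambda_{k+1},\lambda_k]$. They also observed that the customary choice $\theta=\lambda_n$ [10, 17] can lose to unpreconditioned CG. In [6], they compare the same preconditioner with deflated CG on a perturbed matrix, up to a second-order remainder.

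Our objective is to settle the comparison for all pairs of SPD preconditioners. The main result is a closed form for the largest possible ratio of the two errors at iteration $\ell$. A version with two different budgets contains Greenbaum's formula as the case in which the second method performs no iteration. To our knowledge, neither this ratio nor a necessary and sufficient condition for one preconditioner to be never worse than another was known. The closest characterization we know comes from operator theory. Gehér and Miheisi [8] proved that one observable has no larger variance than another in every state if and only if it is a 1-Lipschitz function of the other. This is an analogue of our case $\ell=1$.

The formula also answers design questions raised in [5]. Extreme eigenvalues are selected there by minimizing a condition number bound. We show that they are the only choice that cannot lose to CG under a small budget, and that they are exactly optimal for a natural class of spectra and right-hand sides. We also replace the sufficient conditions on $\theta$ by exact ones.

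Section 2 recalls the error of PCG and defines the ratio. Section 3 contains the main results. Sections 4 and 5 apply them to the choice of the eigenvalues and of the cluster. Section 6 evaluates the formulas on the test problems of [5], and Section 7 concludes. Proofs are collected in Appendix A.

## Notation

The matrix $A\in\mathbb R^{n\times n}$ and the preconditioners $F$ and $G$ are SPD, except in Section 3.3. The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n>0$, with orthonormal eigenvectors $s_1,\dots,s_n$. We write $\|x\|_A=(x^\top Ax)^{1/2}$. The set $\mathbb P_\ell(0)$ consists of the real polynomials $p$ with $\deg p\le\ell$ and $p(0)=1$. The complement of $\pi\subset\{1,\dots,n\}$ is $\bar\pi$, and $N_F$ is the number of distinct eigenvalues of $FA$. Arithmetic is exact throughout.

## 2. Background

### 2.1. The error of PCG

Let $e=x^*-x_0$ be the initial error and $r_0=Ae$. As $b$ ranges over $\mathbb R^n$, so does $e$. After $\ell$ iterations with preconditioner $F$, the error in energy norm is

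$$
\varepsilon_\ell(F;e)=\min_{p\in\mathbb P_\ell(0)}\|p(FA)e\|_A. \tag{2.1}
$$

The matrix $FA$ is self-adjoint and positive definite in the $A$-inner product. If $e=\sum_i e_i$ is an $A$-orthogonal decomposition with $FAe_i=\mu_ie_i$, then

$$
\varepsilon_\ell(F;e)^2=\min_{p\in\mathbb P_\ell(0)}\sum_i w_i\,p(\mu_i)^2,\qquad w_i=\|e_i\|_A^2. \tag{2.2}
$$

This error vanishes if and only if $e$ has nonzero components in at most $\ell$ eigenspaces of $FA$.

### 2.2. Spectral preconditioners and deflation

For a set $\pi$ of $k$ indices and $\theta>0$, the scaled spectral preconditioner of [5] is

$$
F_\theta=I_n+\sum_{i\in\pi}\Big(\frac{\theta}{\lambda_i}-1\Big)s_is_i^\top. \tag{2.3}
$$

As in [5], *Case 1* means that $\pi$ indexes the largest eigenvalues, *Case 2* the smallest, and *Case 3* some of each. Deflating the same eigenvectors gives the squared error

$$
D_\ell(\pi)=\min_{p\in\mathbb P_\ell(0)}\sum_{i\in\bar\pi}\zeta_i\,p(\lambda_i)^2,\qquad \zeta_i=\frac{(s_i^\top r_0)^2}{\lambda_i}. \tag{2.4}
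$$

By [5, Section 3.1], finding the best rank-$k$ spectral preconditioner for given $r_0$ and $\ell$ reduces to minimizing $D_\ell(\pi)$ over all $\binom nk$ sets $\pi$.

More generally, let $W\in\mathbb R^{n\times k}$ have rank $k<n$. Let $\Pi=W(W^\top AW)^{-1}W^\top A$ be the $A$-orthogonal projector onto its range, and put $\widehat A=(I_n-\Pi)A(I_n-\Pi)$. The error of deflated CG [16] is

$$
\varepsilon_\ell^{\mathrm D}(e)=\min_{p\in\mathbb P_\ell(0)}\|p(\widehat A)(I_n-\Pi)e\|_A.
$$

The limited memory, or balancing, preconditioner [10, 15] with cluster $\theta$ is

$$
F_\theta^W=(I_n-\Pi)(I_n-\Pi)^\top+\theta\,W(W^\top AW)^{-1}W^\top.
$$

It equals $F_\theta$ when $W=[s_i]_{i\in\pi}$. Since $F_\theta^WA=\widehat A+\theta\Pi$, every polynomial $q$ satisfies

$$
\|q(F_\theta^WA)e\|_A^2=q(\theta)^2\|\Pi e\|_A^2+\|q(\widehat A)(I_n-\Pi)e\|_A^2. \tag{2.5}
$$

### 2.3. Comparing two preconditioners

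Let $\Gamma_{m,\ell}(F,G)$ be the smallest constant $\Gamma\ge0$ such that

$$
\varepsilon_m(F;e)\le\Gamma\,\varepsilon_\ell(G;e)\qquad\text{for all }e\in\mathbb R^n,
$$

with the value $\infty$ if there is none. For equal budgets we write $\Gamma_\ell=\Gamma_{\ell,\ell}$. We say that $F$ *dominates* $G$ if $\Gamma_\ell(F,G)\le1$ for every $\ell\ge1$.

If $m\ge N_F$, then PCG with $F$ has terminated and $\Gamma_{m,\ell}(F,G)=0$. Only $m<N_F$ requires study.

## 3. The worst-case ratio of two errors

Let $\gamma_1>\dots>\gamma_{N_G}$ be the distinct eigenvalues of $GA$, with eigenspaces $E_1,\dots,E_{N_G}$. We say that $F$ is *aligned* with $G$ if $FA=f(GA)$ for some function $f$. Equivalently, $FA$ acts on each $E_i$ as multiplication by a scalar $\mu_i=f(\gamma_i)$.

The $\mu_i$ need not be ordered or distinct. We denote by $\mathcal T_m$ the family of sets $T$ of $m+1$ indices for which the values $\mu_i$, $i\in T$, are distinct.

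### 3.1. A closed form

The next theorem is our main result.

**Theorem 3.1.** *Let $F$ and $G$ be SPD and let $1\le\ell<N_F$. If $F$ is not aligned with $G$, then $\Gamma_\ell(F,G)=\infty$. Otherwise,*

$$
\Gamma_\ell(F,G)=\max_{T\in\mathcal T_\ell}\ \max_{j\in T}\ \prod_{i\in T\setminus\{j\}}R_{ij},
\qquad
R_{ij}=\left|\frac{1-\mu_j/\mu_i}{1-\gamma_j/\gamma_i}\right|. \tag{3.1}
$$

No search over subsets is needed to evaluate (3.1). For each $j$, keep the largest $R_{ij}$ for each value $\mu_i\ne\mu_j$, and multiply the $\ell$ largest numbers kept. Sorting gives $\Gamma_\ell$ for all budgets in $O(N_G^2\log N_G)$ operations.

Formula (3.1) is the case $m=\ell$ of the following statement.

**Theorem 3.2.** *Let $F$ be aligned with $G$ and let $0\le\ell\le m<N_F$. Then*

$$
\frac1{\Gamma_{m,\ell}(F,G)}
=\min_{T\in\mathcal T_m}\ \min_{\substack{Z\subset T\\|Z|=\ell}}\ \sum_{j\in T\setminus Z}
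\frac{\prod_{i\in Z}|1-\gamma_j/\gamma_i|}{\prod_{i\in T\setminus\{j\}}|1-\mu_j/\mu_i|}. \tag{3.2}
$$

*The constant $\Gamma_{m,\ell}(F,G)$ is approached by initial errors that combine only $m+1$ eigenvectors.*

For $\ell=0$ and $G=F$, (3.2) is Greenbaum's formula [11] for $\max_{e\ne0}\varepsilon_m(F;e)/\|e\|_A$.

### 3.2. Dominance

A first consequence is that an advantage over all right-hand sides cannot be lost by enlarging the budget.

**Corollary 3.3.** *For any SPD $F$ and $G$, the sequence $\Gamma_\ell(F,G)^{1/\ell}$, $\ell\ge1$, is nonincreasing. In particular, if $F$ is never worse than $G$ at some iteration $\ell\ge1$, then it is never worse at any later iteration.*

The advantage need not be present from the start. For $A=\operatorname{diag}(100,2,1)$, $G=I_3$ and $FA=\operatorname{diag}(6,5,2)$, formula (3.1) gives $\Gamma_1=3/2$ and $\Gamma_2=80/99$.

We can now describe all dominant preconditioners.

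**Corollary 3.4.** *The following statements are equivalent.*

1. *$F$ dominates $G$.*
2. *$\varepsilon_1(F;e)\le\varepsilon_1(G;e)$ for every $e$.*
3. *$F$ is aligned with $G$, and*

$$
\frac{\gamma_j}{\gamma_i}\le\frac{\mu_j}{\mu_i}\le2-\frac{\gamma_j}{\gamma_i}
\qquad\text{whenever }\gamma_i>\gamma_j. \tag{3.3}
$$

The first inequality in (3.3) forbids increasing the ratio of any two eigenvalues. The second limits how far their order may be reversed. When the order is preserved, we obtain a monotonicity principle that also applies to preconditioners that are not aligned.

**Corollary 3.5.** *Let $\mu_1\ge\dots\ge\mu_n>0$ and $\gamma_1\ge\dots\ge\gamma_n>0$, with repetitions allowed, satisfy $\mu_i/\mu_{i+1}\le\gamma_i/\gamma_{i+1}$ for all $i<n$. Then, for all $\ell$ and all $w_i\ge0$,*

$$
\min_{q\in\mathbb P_\ell(0)}\sum_iw_i\,q(\mu_i)^2\le\min_{p\in\mathbb P_\ell(0)}\sum_iw_i\,p(\gamma_i)^2. \tag{3.4}
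$$

*If these lists are the spectra of $FA$ and $GA$, with arbitrary eigenvectors, and $r_0\sim\mathcal N(0,A)$, then*

$$
\Pr[\varepsilon_\ell(F;e)>t]\le\Pr[\varepsilon_\ell(G;e)>t]\qquad\text{for all }\ell\text{ and }t.
$$

The corresponding inequality between worst-case errors can be read from the formula in [11]. Inequality (3.4) holds for each set of weights.

By (3.3), $F$ dominates $G$ whenever $FA=f(GA)$ with $f$ nondecreasing and $f(t)/t$ nonincreasing. The theorem in [5, Section 4.3] is the case $f(t)=\min(t,\theta)$, proved there by moving the roots of the CG polynomial. Two other families are covered.

- **Shifts.** Let $M$ be positive semidefinite and $0\le\sigma<\sigma'$. Then $(A+\sigma M)^{-1}$ dominates $(A+\sigma'M)^{-1}$. Here $f(t)=t/(c+(1-c)t)$ with $c=\sigma/\sigma'$.
- **Repeated cycles.** Let $G_jA=I_n-(I_n-G_1A)^j$, where the spectrum of $G_1A$ lies in $(0,1]$, as for symmetric Gauss–Seidel. Then $G_{j+1}$ dominates $G_j$, with $f(t)=1-(1-t)^{(j+1)/j}$. The condition numbers of such preconditioners are compared in [1].

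These statements compare errors at equal iteration counts, regardless of the cost of an iteration.

### 3.3. Nonsymmetric systems

The equivalence of the first two statements of Corollary 3.4 does not require symmetry or normality. For $B\in\mathbb C^{n\times n}$, let $\varrho_\ell(B;r)$ be the minimum of $\|p(B)r\|_2$ over complex polynomials of degree at most $\ell$ with $p(0)=1$. For $B=AF$, this is the residual norm of right-preconditioned GMRES.

**Theorem 3.6.** *Let $B,C\in\mathbb C^{n\times n}$ be nonsingular and let $0\le\Gamma<\infty$. Suppose that $\varrho_1(B;r)\le\Gamma\varrho_1(C;r)$ for all $r\in\mathbb C^n$. Then $BC=CB$, and*

$$
\varrho_\ell(B;r)\le\Gamma^\ell\varrho_\ell(C;r)\qquad\text{for all }r\in\mathbb C^n\text{ and }\ell\ge1.
$$

## 4. On the choice of the eigenvalues

### 4.1. A choice for all right-hand sides

We first ask which low-rank updates of the identity cannot lose to CG. No relation between the update and the eigenvectors of $A$ is assumed.

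For $u\le v$, let $F^{[u,v]}$ be the preconditioner that clips the spectrum to $[\lambda_v,\lambda_u]$, that is,

$$
F^{[u,v]}As_i=\min\{\max\{\lambda_i,\lambda_v\},\lambda_u\}\,s_i.
$$

It dominates $I_n$ by Corollary 3.4.

**Theorem 4.1.** *Let $A$ have simple eigenvalues, and let $F$ be SPD with $\operatorname{rank}(F-I_n)\le k$. Suppose that $\Gamma_\ell(F,I_n)\le1$ for one budget $\ell$ with $1\le\ell<n/(k+1)$. Then*

$$
F=I_n+\sum_{i<u}d_is_is_i^\top+\sum_{i>v}d_is_is_i^\top
$$

*for some scalars $d_i$ and indices $u,v$ with $v-u+1=n-k$. Moreover, at every iteration, the worst-case relative error of $F^{[u,v]}$ is at most that of $F$.*

Thus, among rank-$k$ updates that never lose to CG at such a budget, one of the $k+1$ clipping preconditioners is optimal in the worst case.

### 4.2. A choice for a given right-hand side

We return to the minimization of (2.4). Put $\rho_i=\lambda_i/\lambda_{i+1}$.

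**Theorem 4.2.** *Suppose that, for some $c\in\{0,\dots,n\}$,*

$$
\begin{aligned}
&\zeta_1\ge\dots\ge\zeta_c, &\qquad&\zeta_{c+1}\le\dots\le\zeta_n,\\
&\rho_1\ge\dots\ge\rho_{c-1}, &&\rho_{c+1}\le\dots\le\rho_{n-1}.
\end{aligned} \tag{4.1}
$$

*Given $\pi$ with $|\pi|=k<n$, let $k_1=|\pi\cap\{1,\dots,c\}|$. Let $\pi'$ consist of the first $k_1$ and the last $k-k_1$ indices. Then*

$$
D_\ell(\pi')\le D_\ell(\pi)\qquad\text{for every }\ell.
$$

*In particular, for every budget, the $k$ largest eigenvalues are optimal if $c=n$, and the $k$ smallest are optimal if $c=0$.*

*Suppose instead that $\zeta_i=\bar\zeta_i\xi_i$, where the $\xi_i\ge0$ are independent and identically distributed and (4.1) holds for the numbers $\bar\zeta_i\ge0$. Then $\Pr[D_\ell(\pi')>t]\le\Pr[D_\ell(\pi)>t]$ for each fixed $\pi$ and all $\ell$ and $t$.*

Under (4.1), the $\binom nk$ candidates reduce to at most $k+1$. Two standard models fall under the random version.

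- **Data assimilation.** Let $A=I_n+H^\top H$ and $r_0=H^\top y$ with $y\sim\mathcal N(0,I+HH^\top)$. Then $r_0$ has covariance $A(A-I_n)$, so $\bar\zeta_i=\lambda_i-1$. If $\lambda_i-1$ decays geometrically or as a power of $i$, then $(\lambda_i)$ is log-convex and $c=n$ applies.
- **Diffusion.** The eigenvalues of the one-dimensional discrete Dirichlet Laplacian form a log-concave sequence. For white noise $r_0$, we have $\bar\zeta_i=1/\lambda_i$, and $c=0$ applies.

## 5. On the position of the cluster

### 5.1. Values of $\theta$ that never increase the error

**Theorem 5.1.** *Let $A$ have simple eigenvalues and let $\bar\pi=\{u,\dots,v\}$. Define*

$$
J_+=\left[\frac{\lambda_{u-1}\lambda_u}{2\lambda_{u-1}-\lambda_u},\ \lambda_{u-1}\right],
\qquad
J_-=\big[\lambda_{v+1},\ 2\lambda_v-\lambda_{v+1}\big],
$$

*with $J_+=(0,\infty)$ if $u=1$ and $J_-=(0,\infty)$ if $v=n$. Then $F_\theta$ dominates $I_n$ if and only if $\theta\in J_+\cap J_-$.*

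In Case 1, $J_+$ strictly contains the interval $[\lambda_{k+1},\lambda_k]$ of [5]. Its left endpoint tends to $\lambda_{k+1}/2$ as $\lambda_k$ grows. Case 2 is governed by $J_-$.

Case 3 behaves differently. It requires $\lambda_u/2<\theta<2\lambda_v$, so no single cluster dominates CG once the retained eigenvalues have condition number at least $4$. Two clusters, at $\lambda_{u-1}$ and $\lambda_{v+1}$, restore dominance with the same stored eigenpairs.

### 5.2. The loss in error for other values of $\theta$

**Theorem 5.2.** *Let $A$ have simple eigenvalues, let $\pi=\{1,\dots,k\}$ with $k\ge1$, and let $1\le\ell<n-k$. Let $c_1\ge c_2\ge\cdots$ be the numbers $|\theta-\lambda_j|/(\lambda_k-\lambda_j)$, $j>k$, in nonincreasing order. Then*

$$
\Gamma_\ell(F_\theta,I_n)=\max\Big\{1,\ \frac{\lambda_k}{\theta}\,c_1,\ c_1c_2\cdots c_\ell\Big\}. \tag{5.1}
$$

For $\theta>\lambda_k$, the last term exceeds $(\theta/\lambda_k)^\ell$. A cluster placed too high can therefore lose a factor that is exponential in the budget.

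### 5.3. The loss in iterations

We now allow an arbitrary matrix $W$, for instance one made of inaccurate eigenvectors. Let $\beta$ be the largest eigenvalue of $\widehat A$, and define

$$
d(\theta)=\min\Big\{d\ge1:\ \theta\ge\beta\sin^2\frac{\pi}{4d}\Big\}
=\left\lceil\frac{\pi}{4\arcsin\sqrt{\min\{\theta/\beta,1\}}}\right\rceil, \tag{5.2}
$$

where $\pi$ now denotes the circle constant.

**Theorem 5.3.** *For all $W$, $\theta>0$, $e$ and $\ell\ge0$,*

$$
\varepsilon_{\ell+d(\theta)}(F_\theta^W;e)\le\varepsilon_\ell^{\mathrm D}(e)\le\varepsilon_\ell(F_\theta^W;e). \tag{5.3}
$$

*The delay $d(\theta)$ is sharp. For all $\theta,\beta>0$ and $\ell\ge0$, there are $A$ and $e$ such that $\lambda_2=\beta$ and, with $W=s_1$,*

$$
\varepsilon_{\ell+d(\theta)-1}(F_\theta^W;e)>\varepsilon_\ell^{\mathrm D}(e)\ge\varepsilon_{\ell+1}(I_n;e). \tag{5.4}
$$

*If $\theta<\beta$, one can also require $\lambda_n=\theta$.*

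The second inequality in (5.3) is due to [15] for $\theta=1$. For eigenvectors, that inequality and the one-step delay for $\theta\ge\beta/2$ are in [5, Section 4.1]. The first inequality uses a Chebyshev polynomial with a prescribed root, a device applied to isolated eigenvalues in [2].

In Case 1, we have $\beta=\lambda_{k+1}$ and $\varepsilon_\ell^{\mathrm D}(e)\le\varepsilon_\ell(I_n;e)$. The choice $\theta=\lambda_n$ is therefore never more than

$$
d(\lambda_n)\approx\frac\pi4\sqrt{\lambda_{k+1}/\lambda_n}
$$

iterations behind either deflated or unpreconditioned CG. By (5.4), it can be $d(\lambda_n)-1$ iterations behind the latter. Unlike the estimate in [5, Section 4.4], this bound involves neither the right-hand side nor the convergence of Ritz values.

## 6. Numerical illustration

The experiments of [5] use Case 1 with

$$
\lambda_i=1+\frac{n-i}{n-1}(\lambda_1-1)\,0.75^{\,i-1}.
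$$

Table 1 evaluates Theorems 5.1–5.3 on these spectra, with $\theta_{\mathrm m}=(\lambda_k+\lambda_n)/2$. The entries are rounded values of the formulas, not results of PCG runs. The middle term of (5.1) is the largest in every case, so the ratios hold for all $1\le\ell<n-k$.

| $n$ | $\lambda_1$ | $k$ | $J_+$ | $\Gamma_\ell(F_{\theta_{\mathrm m}},I_n)$ | $\Gamma_\ell(F_{\lambda_n},I_n)$ | $d(\lambda_n)$ |
|---|---|---|---|---|---|---|
| $10^6$ | $10^6$ | 30 | $[143.8,\ 239.1]$ | 1.99 | 717 | 11 |
| $10^6$ | $10^6$ | 40 | $[8.97,\ 14.41]$ | 1.87 | 43.2 | 3 |
| $10^6$ | $10^6$ | 50 | $[1.414,\ 1.755]$ | 1.27 | 5.27 | 1 |
| $100$ | $10^4$ | 10 | $[403.2,\ 683.5]$ | 1.87 | 1962 | 18 |

*Table 1. Dominant cluster positions, worst-case error ratios and delays.*

On these spectra, $\theta_{\mathrm m}$ does not dominate CG, but it never loses more than a factor $2$. The choice $\theta=\lambda_n$ can lose three orders of magnitude. For the last problem, [5] reports slow initial convergence that improves around iteration 15 and approaches deflated CG around iteration 20. This is consistent with $d(\lambda_n)=18$.

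## 7. Conclusion and perspectives

We have computed the worst-case ratio of the PCG errors of any two SPD preconditioners at any common budget. The formula gives an exact meaning to a more favorable eigenvalue distribution: for all right-hand sides and all iterations, it is condition (3.3). For low-rank preconditioners, it singles out the extreme eigenvalues and determines the cluster positions that never increase the error.

The results also show the limits of such guarantees. Before termination, a preconditioner that is not aligned with $I_n$ admits no multiplicative comparison with CG. For inexact eigenvectors, one must therefore accept a remainder as in [6], compare in distribution as in Corollary 3.5, or use deflated CG as the reference as in Theorem 5.3. We have not treated rounding errors, or the minimization of (2.4) when (4.1) fails. We also do not know whether Corollary 3.3 extends to GMRES beyond Theorem 3.6.

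## Appendix A. Proofs

### A.1. Two lemmas on discrete approximation

Let $\mu_j$, $j\in T$, be $m+1$ distinct positive numbers, and put

$$
L_j=\prod_{i\in T\setminus\{j\}}(1-\mu_j/\mu_i)^{-1}. \tag{A.1}
$$

These are the values at zero of the Lagrange basis polynomials. Hence $(y_j)_{j\in T}$ is the vector of values of some $q\in\mathbb P_m(0)$ at these nodes if and only if $\sum_jL_jy_j=1$.

The first lemma is a weighted form of the argument behind Greenbaum's formula [11]. The second is the classical interpolation property of least absolute deviations. We prove both for completeness.

**Lemma A.1.** *Let $c\ge0$, $v_j\ge0$ and $V=\sum_{j\in T}|L_j|v_j$.*

*(a) If $cV\ge1$, there is $q\in\mathbb P_m(0)$ with $|q(\mu_j)|\le cv_j$ for all $j\in T$.*

*(b) If $cV<1$, there are weights $w_j>0$ such that*

$$
\min_{q\in\mathbb P_m(0)}\sum_{j\in T}w_jq(\mu_j)^2>c^2\sum_{j\in T}w_jv_j^2.
$$

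*Proof.* For (a), interpolate the values $y_j=\operatorname{sign}(L_j)v_j/V$.

For (b), choose $v_j'>v_j$ such that $V'=\sum_j|L_j|v_j'$ still satisfies $cV'<1$. Put $w_j=|L_j|/v_j'$. For $q\in\mathbb P_m(0)$, the Cauchy–Schwarz inequality gives

$$
1=\Big(\sum_jL_jq(\mu_j)\Big)^2\le\sum_j\frac{L_j^2}{w_j}\,\sum_jw_jq(\mu_j)^2=V'\sum_jw_jq(\mu_j)^2.
$$

The minimum is therefore at least $1/V'>c^2V'=c^2\sum_jw_j(v_j')^2\ge c^2\sum_jw_jv_j^2$. ∎

**Lemma A.2.** *Let $\gamma_j$, $j\in T$, be at least $\ell+1$ distinct positive numbers, and let $a_j>0$. The minimum of $\sum_ja_j|p(\gamma_j)|$ over $\mathbb P_\ell(0)$ is attained at*

$$
p_Z(t)=\prod_{i\in Z}(1-t/\gamma_i)
$$

*for some $Z\subset T$ with $|Z|=\ell$.*

*Proof.* The objective is a norm on the polynomials of degree at most $\ell$, so a minimizer exists. Choose a minimizer $p$ for which $Z=\{j\in T:p(\gamma_j)=0\}$ is as large as possible.

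Suppose that $|Z|<\ell$, and let $h(t)=t\prod_{i\in Z}(t-\gamma_i)$. For every real $\tau$, the polynomial $p+\tau h$ lies in $\mathbb P_\ell(0)$ and vanishes at the nodes in $Z$. Since $h(\gamma_j)\ne0$ for $j\notin Z$, there is $\tau_0\ne0$ of least modulus for which $p+\tau_0h$ vanishes at a further node.

For $|\tau|\le|\tau_0|$, no value changes sign, so the objective is affine in $\tau$. It is minimal at $\tau=0$ and hence constant. Thus $p+\tau_0h$ is a minimizer with more zeros, a contradiction. Therefore $|Z|=\ell$ and $p=p_Z$. ∎

### A.2. Proofs for Section 3

*Proof of Theorem 3.2.* Denote the right-hand side of (3.2), which is positive, by $1/c$. Write $L_j^T$ for the coefficients (A.1) of $T\in\mathcal T_m$. By Lemma A.2,

$$
\frac1c=\min_{T\in\mathcal T_m}\ \min_{p\in\mathbb P_\ell(0)}\ \sum_{j\in T}|L_j^T|\,|p(\gamma_j)|. \tag{A.2}
$$

*Upper bound.* Fix $p\in\mathbb P_\ell(0)$ and consider the convex sets

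$$
K_j=\{q\in\mathbb P_m(0):\ |q(\mu_j)|\le c\,|p(\gamma_j)|\},\qquad j=1,\dots,N_G.
$$

Among indices with the same value of $\mu_j$, retain one for which $|p(\gamma_j)|$ is smallest. This does not change $\bigcap_jK_j$, and it leaves $N_F\ge m+1$ indices. Any $m+1$ of them form a set in $\mathcal T_m$. By (A.2) and Lemma A.1(a), the corresponding sets $K_j$ have a common point.

Helly's theorem states that finitely many convex subsets of an $m$-dimensional real affine space have a common point if every $m+1$ of them do. Since $\mathbb P_m(0)$ has dimension $m$, there is $q\in\mathbb P_m(0)$ with

$$
|q(\mu_j)|\le c\,|p(\gamma_j)|\qquad\text{for all }j.
$$

Decomposing $e$ along the spaces $E_j$ gives $\varepsilon_m(F;e)\le\|q(FA)e\|_A\le c\,\|p(GA)e\|_A$. Minimizing over $p$ yields $\Gamma_{m,\ell}\le c$.

*Lower bound.* Let $T$ and $Z$ attain the minimum in (3.2), and put $v_j=|p_Z(\gamma_j)|$. Then $V=1/c$. Given $0\le c'<c$, take the weights of Lemma A.1(b) for the constant $c'$. Let $e=\sum_{j\in T}\sqrt{w_j}\,u_j$, where $u_j\in E_j$ and $\|u_j\|_A=1$. By (2.2),

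$$
\varepsilon_m(F;e)^2>(c')^2\sum_{j\in T}w_jp_Z(\gamma_j)^2\ge(c')^2\varepsilon_\ell(G;e)^2.
$$

Letting $c'\to c$ completes the proof. ∎

*Proof of Theorem 3.1.* If $F$ is aligned with $G$, take $m=\ell$ in (3.2). Each sum has a single term, and (3.1) follows.

Suppose that $F$ is not aligned with $G$. Let $Q_\mu$ be the spectral projector of $FA$ for the eigenvalue $\mu$, and put $\Sigma_i=\{\mu:Q_\mu E_i\ne\{0\}\}$. Some $\Sigma_i$ has at least two elements, and the union of all $\Sigma_i$ has $N_F\ge\ell+1$ elements.

Start from such an index $i$. Add indices one at a time, each enlarging the union of the selected sets, until that union $\Sigma$ has at least $\ell+1$ elements. The resulting index set $Z$ has at most $\ell$ elements.

Let $E=\bigoplus_{i\in Z}E_i$. For each $\mu\in\Sigma$, the space $E\cap\ker Q_\mu$ is a proper subspace of $E$. Finitely many proper subspaces cannot cover $E$, so some $e\in E$ has $Q_\mu e\ne0$ for all $\mu\in\Sigma$. Then $\varepsilon_\ell(G;e)=0<\varepsilon_\ell(F;e)$. ∎

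*Proof of Corollary 3.3.* If $\ell+1\ge N_F$, then $\Gamma_{\ell+1}=0$. If $\ell+1<N_F$ and $F$ is not aligned with $G$, then $\Gamma_\ell=\infty$.

In the remaining case, let $T\in\mathcal T_{\ell+1}$ and $j\in T$ attain $\Gamma_{\ell+1}$ in (3.1). For each of the $\ell+1$ indices $h\in T\setminus\{j\}$, the set $T\setminus\{h\}$ belongs to $\mathcal T_\ell$. Therefore

$$
\Gamma_{\ell+1}^{\ell}=\prod_{h\in T\setminus\{j\}}\ \prod_{i\in T\setminus\{j,h\}}R_{ij}\le\Gamma_\ell^{\ell+1}.\qquad∎
$$

*Proof of Corollary 3.4.* Statements 1 and 2 are equivalent by Corollary 3.3. If $N_F=1$, all three statements hold. Otherwise, Theorem 3.1 shows that statement 2 is equivalent to alignment together with $R_{ij}\le1$ for all $i\ne j$. Pairs with $\mu_i=\mu_j$ may be included because they have $R_{ij}=0$.

For $\gamma_i>\gamma_j$, put $x=\gamma_j/\gamma_i<1$ and $y=\mu_j/\mu_i$. The condition $R_{ij}\le1$ reads $x\le y\le2-x$, which is (3.3). It implies the reverse condition, since $R_{ji}=(x/y)R_{ij}$. ∎

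*Proof of Corollary 3.5.* The hypothesis gives $\gamma_j/\gamma_i\le\mu_j/\mu_i\le1$ for $i<j$. In particular, $\gamma_i=\gamma_j$ implies $\mu_i=\mu_j$. Apply Corollary 3.4 to the system matrix $I_n$, the preconditioners $\operatorname{diag}(\mu_i)$ and $\operatorname{diag}(\gamma_i)$, and the initial error $(\sqrt{w_i})_i$. This gives (3.4).

If $r_0\sim\mathcal N(0,A)$, the coordinates of $e=A^{-1}r_0$ in any $A$-orthonormal basis are independent standard normal variables. The weights in (2.2) therefore have the same joint distribution for $F$ and for $G$. The last assertion follows from (3.4). ∎

*Proof of Theorem 3.6.* We use the following theorem of Bhatia and Šemrl [3]. If complex square matrices satisfy $\|X+\tau Y\|_2\ge\|X\|_2$ for all $\tau\in\mathbb C$, then some unit vector $y$ satisfies $\|Xy\|_2=\|X\|_2$ and $Xy\perp Yy$. The same principle underlies the equality of worst-case and ideal GMRES at the first step [12, 14].

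Let $I_n-zC$ be invertible, with inverse $M$. Choose $\sigma=\sigma(z)$ to minimize the norm of $X(z)=(I_n-\sigma B)M$. Apply the cited theorem with $Y=BM$, and put $r=My$. Then $(I_n-\sigma B)r\perp Br$, so

$$
\|X(z)\|_2=\varrho_1(B;r)\le\Gamma\varrho_1(C;r)\le\Gamma\|(I_n-zC)r\|_2=\Gamma.
$$

Let $Cv=\lambda v$ with $\|v\|_2=1$. Since $I_n-\sigma B=X(z)(I_n-zC)$, we have $\|v-\sigma Bv\|_2\le\Gamma|1-z\lambda|$. Hence $|\sigma(z)|$ is bounded away from zero near $z=1/\lambda$. Moreover,

$$
CX(z)-X(z)C=\sigma(z)\,(BC-CB)(I_n-zC)^{-1}.
$$

The rational function $(BC-CB)(I_n-zC)^{-1}$ is thus bounded near each of its possible poles. It tends to zero at infinity, so it vanishes identically by Liouville's theorem. This proves $BC=CB$.

Now let $p(t)=\prod_{j=1}^\ell(1-z_jt)$ with every $I_n-z_jC$ invertible, and put $q(t)=\prod_{j=1}^\ell(1-\sigma(z_j)t)$. By commutativity, $q(B)=X(z_1)\cdots X(z_\ell)\,p(C)$. Hence $\varrho_\ell(B;r)\le\Gamma^\ell\|p(C)r\|_2$ for every $r$. Such polynomials $p$ are dense among those of degree at most $\ell$ with $p(0)=1$, and the result follows. ∎

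### A.3. Proofs for Section 4

*Proof of Theorem 4.1.* For every $\mu$, we have $\operatorname{rank}(FA-\mu I_n)\ge\operatorname{rank}(A-\mu I_n)-k\ge n-1-k$. Since $FA$ is diagonalizable, each of its eigenvalues has multiplicity at most $k+1$. Thus $N_F\ge n/(k+1)>\ell$.

By Theorem 3.1, $FAs_i=\mu_is_i$ for all $i$. The set $\pi=\{i:\mu_i\ne\lambda_i\}$ has at most $k$ elements, so $|\bar\pi|\ge n-k\ge\ell+1$.

Let $i\in\pi$ and $j\in\bar\pi$. We claim that

$$
|1/\mu_i-1/\lambda_j|\le|1/\lambda_i-1/\lambda_j|. \tag{A.3}
$$

This is clear if $\mu_i=\lambda_j$. Otherwise, complete $\{i,j\}$ to a set $T\in\mathcal T_\ell$ using $\ell-1$ indices $h\in\bar\pi$. This is possible because at most one retained eigenvalue equals $\mu_i$. Each added index has $R_{hj}=1$. Hence (3.1) gives $R_{ij}\le1$, which is (A.3).

If $j<i$, then (A.3) implies $\mu_i\ge\lambda_i$. If $j>i$, it implies $\mu_i\le\lambda_i$. No index of $\pi$ can therefore lie between two indices of $\bar\pi$. Thus $\bar\pi$ consists of consecutive indices and contains a block $\{u,\dots,v\}$ of length $n-k$. This gives the stated form of $F$.

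Finally, the spectrum of $F^{[u,v]}A$ is $\{\lambda_u,\dots,\lambda_v\}$, which is contained in that of $FA$. By (2.2), every relative error attained with $F^{[u,v]}$ is also attained with $F$ for some initial error. ∎

*Proof of Theorem 4.2.* Write $\bar\pi=\{i_1<\dots<i_{n-k}\}$. The $j$-th index outside $\pi'$ is $i_j'=k_1+j$. Put $h=c-k_1$. Counting the elements of $\pi$ below $i_j$ gives

$$
i_j\le i_j'\le c\quad\text{for }j\le h,\qquad c+1\le i_j'\le i_j\quad\text{for }j>h.
$$

By (4.1), $\zeta_{i_j'}\le\zeta_{i_j}$ for all $j$. We also have, for $j<n-k$,

$$
\frac{\lambda_{i_j}}{\lambda_{i_{j+1}}}=\prod_{i_j\le i<i_{j+1}}\rho_i\ \ge\ \rho_{i_j'}=\frac{\lambda_{i_j'}}{\lambda_{i_{j+1}'}}.
$$

Indeed, all factors are at least $1$. For $j\ne h$, the product contains $\rho_{i_j}$, which is at least $\rho_{i_j'}$ by (4.1). For $j=h$, it contains $\rho_c=\rho_{i_h'}$.

Applying (3.4) to these two lists of $n-k$ eigenvalues gives

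$$
D_\ell(\pi')\le\min_{p\in\mathbb P_\ell(0)}\sum_j\zeta_{i_j}\,p(\lambda_{i_j'})^2\le D_\ell(\pi).
$$

In the random case, replacing each $\xi_{i_j'}$ by $\xi_{i_j}$ does not change the distribution of $D_\ell(\pi')$. After this replacement, the same inequalities hold for every outcome. ∎

### A.4. Proofs for Section 5

*Proof of Theorem 5.1.* Apply (3.3) with $\gamma_i=\lambda_i$. It holds automatically when both indices are moved or both are retained.

For $i<u\le j\le v$, it reads $1/\lambda_i\le1/\theta\le2/\lambda_j-1/\lambda_i$. The pair $i=u-1$, $j=u$ is the most restrictive and gives $J_+$.

For $u\le i\le v<j$, it reads $\lambda_j\le\theta\le2\lambda_i-\lambda_j$. The pair $i=v$, $j=v+1$ is the most restrictive and gives $J_-$. ∎

*Proof of Theorem 5.2.* A set $T\in\mathcal T_\ell$ contains at most one index $i\le k$. Sets with no such index exist and contribute $1$ to (3.1).

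Suppose that $T$ contains $i\le k$. If the distinguished index in (3.1) is some $j>k$, the product equals

$$
\frac{|1-\lambda_j/\theta|}{1-\lambda_j/\lambda_i}.
$$

If the distinguished index is $i$, the product equals

$$
\prod_{j\in T\setminus\{i\}}\frac{|\theta-\lambda_j|}{\lambda_i-\lambda_j}.
$$

Both expressions are largest for $i=k$. At least $n-k-1\ge\ell$ retained eigenvalues differ from $\theta$, and any $\ell$ of them may be used. The two maxima are therefore $(\lambda_k/\theta)c_1$ and $c_1\cdots c_\ell$. ∎

*Proof of Theorem 5.3.* The second inequality in (5.3) follows by dropping the first term of (2.5).

For $d\ge1$ and $\sigma>0$, let $h_{d,\sigma}\in\mathbb P_d(0)$ be the shifted Chebyshev polynomial defined by

$$
h_{d,\sigma}(\sigma\sin^2\phi)=\cos(2d\phi).
$$

Take $d=d(\theta)$ and $\sigma=\theta/\sin^2(\pi/(4d))\ge\beta$. Then $h_{d,\sigma}(\theta)=0$ and $|h_{d,\sigma}|\le1$ on $[0,\beta]$. If $p$ attains $\varepsilon_\ell^{\mathrm D}(e)$, inserting $q=h_{d,\sigma}\,p$ in (2.5) proves the first inequality.

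For sharpness, put $g=d(\theta)-1$ and $\tau_0=\theta$. If $g\ge1$, also put $\tau_j=\beta\sin^2(j\pi/(2g))$ for $1\le j\le g$. Let $\widetilde L_j$ be the coefficients (A.1) of the nodes $\tau_0,\dots,\tau_g$. We claim that

$$
\sum_{j=1}^g|\widetilde L_j|<1. \tag{A.4}
$$

For $g=0$, the sum is empty. For $g\ge1$, the minimality in (5.2) gives $\theta<\beta\sin^2(\pi/(4g))<\tau_1$. Hence $h_{g,\beta}(\theta)>0$, and the nodes are increasing, so $\widetilde L_j$ has sign $(-1)^j$. Since $h_{g,\beta}(\tau_j)=(-1)^j$ for $j\ge1$, interpolation at zero gives

$$
1=\widetilde L_0\,h_{g,\beta}(\theta)+\sum_{j=1}^g|\widetilde L_j|,
$$

which proves (A.4).

Choose distinct $z_1,\dots,z_\ell\in(0,\beta)$ that differ from all $\tau_j$ and exceed $\theta$ if $\theta<\beta$. Let $A$ be diagonal with simple spectrum $\{2\beta,\beta\}\cup\{\tau_1,\dots,\tau_g\}\cup\{z_1,\dots,z_\ell\}$, to which $\theta$ is added if $\theta<\beta$. Let $W=s_1$, so that $F_\theta^WAs_1=\theta s_1$.

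Apply Lemma A.1(b) with $m=\ell+g$ and $c=1$ to the nodes $\tau_0,\dots,\tau_g,z_1,\dots,z_\ell$. With $p(t)=\prod_i(1-t/z_i)$, take $v_j=|p(\tau_j)|$ at $\tau_1,\dots,\tau_g$, and the value $0$ at the other nodes. The factors involving the $z_i$ cancel, so $V=\sum_{j=1}^g|\widetilde L_j|<1$.

Let $e$ have the resulting weights, with the weight of $\tau_0$ placed on $s_1$. Then

$$
\varepsilon_{\ell+g}(F_\theta^W;e)^2>\sum_{j=1}^gw_j\,p(\tau_j)^2\ge\varepsilon_\ell^{\mathrm D}(e)^2.
$$

Finally, $1-t/(2\beta)$ vanishes at $\lambda_1$ and has modulus at most $1$ on the rest of the spectrum. Multiplying the optimal polynomial of deflated CG by this factor gives $\varepsilon_{\ell+1}(I_n;e)\le\varepsilon_\ell^{\mathrm D}(e)$. This proves (5.4). ∎

## References

[1] L. Adams. *m*-step preconditioned conjugate gradient methods. *SIAM J. Sci. Statist. Comput.*, 6:452–463, 1985.

[2] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48:499–523, 1986.

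[3] R. Bhatia and P. Šemrl. Orthogonality of matrices and some distance problems. *Linear Algebra Appl.*, 287:77–85, 1999.

[4] E. Carson, J. Liesen, and Z. Strakoš. Towards understanding CG and GMRES through examples. arXiv:2211.00953.

[5] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban. A spectral preconditioner for the conjugate gradient method with iteration budget. arXiv:2603.28969, 2026.

[6] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban. Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems. arXiv:2610.28808, 2026.

[7] A. Frommer and U. Glässner. Restarted GMRES for shifted linear systems. *SIAM J. Sci. Comput.*, 19:15–26, 1998.

[8] G. P. Gehér and N. Miheisi. When is the variance of one observable less than or equal to that of another with respect to all quantum states? *Int. Math. Res. Not.*, 2023.

[9] T. Gergelits, K.-A. Mardal, B. F. Nielsen, and Z. Strakoš. Laplacian preconditioning of elliptic PDEs: localization of the eigenvalues of the discretized operator. *SIAM J. Numer. Anal.*, 57:1369–1394, 2019.

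[10] S. Gratton, A. Sartenaer, and J. Tshimanga. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM J. Optim.*, 21:912–935, 2011.

[11] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33:181–193, 1979.

[12] A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. *SIAM J. Sci. Comput.*, 15:348–358, 1994.

[13] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49:409–436, 1952.

[14] W. Joubert. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. *SIAM J. Sci. Comput.*, 15:427–439, 1994.

[15] R. Nabben and C. Vuik. A comparison of deflation and the balancing preconditioner. *SIAM J. Sci. Comput.*, 27:1742–1759, 2006.

[16] Y. Saad, M. Yeung, J. Erhel, and F. Guyomarc'h. A deflated version of the conjugate gradient algorithm. *SIAM J. Sci. Comput.*, 21:1909–1926, 2000.

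[17] J. Tshimanga, S. Gratton, A. T. Weaver, and A. Sartenaer. Limited-memory preconditioners, with application to incremental four-dimensional variational data assimilation. *Q. J. R. Meteorol. Soc.*, 134:751–769, 2008.
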